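# Axioms for Faithfulness to AMP Chain Graphs and DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the probability distributions that are faithful to some Andersson-Madigan-Perlman (AMP) chain graph. They are those that satisfy intersection, composition, singleton transitivity and one new property of their separating sets. Strengthening the new property characterizes faithfulness to a directed acyclic graph (DAG). Neither characterization mentions a graph or an ordering of the variables. We also determine how long such axioms must be. For DAGs over $n$ variables, axioms with fewer than $3n$ independence statements suffice, and axioms with at least $n-5$ statements are unavoidable. For AMP chain graphs, the same lower bound holds and fewer than $2n^2$ statements suffice. Finally, we show that deciding whether a Gaussian distribution is faithful to some graph of either class is coNP-complete.

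## 1 Introduction

This paper is about the assumption on which constraint based structure learning rests, namely that the distribution at hand is faithful to some graph. Specifically, we ask what the assumption says about the distribution itself when the graph is a directed acyclic graph (DAG) or, more generally, a chain graph (CG) with the AMP interpretation of Andersson et al. (2001).

For undirected graphs, the question is answered by five short axioms (Pearl and Paz, 1987). For DAGs, Pearl (1988) lists necessary axioms and suggests, following Geiger (1987), that no bounded list is sufficient. Li (2008) shows that no list of disjunctive axioms that ignore the total set of variables is sufficient, because faithfulness to a DAG can be lost under marginalization. One can decide faithfulness by learning a graph and comparing it with the distribution (Verma and Pearl, 1992; Meek, 1995). However, this consults exponentially many statements, and it gives no short reason when the answer is negative.

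The closest result to ours is due to Sadeghi (2017). He characterizes faithfulness to anterial graphs, which include DAGs, ancestral graphs and Lauritzen-Wermuth-Frydenberg CGs. His conditions are intersection, composition, singleton transitivity, and the existence of a preorder under which the distribution is upward and downward stable. This leaves two problems open. First, AMP CGs are not covered, and we show in Section 3 that they can violate the stability conditions under every preorder. Second, even for DAGs, the conditions involve an unknown ordering of the variables. We solve both problems. As far as we know, ours is the first axiomatic characterization of faithfulness to AMP CGs, and the first for DAGs by axioms whose length is optimal up to a constant factor.

Section 2 fixes the terminology and states the results that we borrow. Section 3 describes the characterization, and Section 4 proves it. Section 5 bounds the length of the axioms. Section 6 discusses the Gaussian case and what remains open.

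## 2 Preliminaries

Unless otherwise stated, graphs and distributions are over a set $V$ of $n$ nodes. We write $A$ for the set $\{A\}$. A graph has at most one edge, directed or undirected, between any two nodes. A *route* is a sequence of nodes, with repetitions allowed, in which consecutive nodes are adjacent. It is *descending* if each of its edges is undirected or points forward. A *CG* is a graph in which no descending route with a directed edge returns to its first node. A *DAG* is a CG without undirected edges.

We write $pa(X)$ for the nodes outside $X$ with a directed edge into $X$, and $ne(A)$ for the nodes joined to $A$ by an undirected edge. The *component* $co(A)$ consists of $A$ and the nodes reachable from it along undirected edges. The set $de(A)$ consists of the nodes other than $A$ that are reachable from it by a descending route. We call $A$ an *ancestor* of $B$ if there is a path $A\to\cdots\to B$ of one or more edges, all of them directed.

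A *ranking* is a function $r:V\to\mathbb Z$. It is *consistent* with a graph if $r(A)<r(B)$ for every edge $A\to B$ and $r(A)=r(B)$ for every edge $A-B$. A graph is a CG iff it has a consistent ranking. It is a DAG iff it has an injective consistent ranking.

An occurrence of $B$ in a route is a *triplex node* if the route passes through it as $A\to B\leftarrow C$, $A\to B-C$ or $A-B\leftarrow C$, where $A=C$ is allowed. A route is *$Z$-open* if its triplex nodes are in $Z$ and all its other node occurrences are outside $Z$. For disjoint sets $X,Y,Z$, we write $X\perp_G Y\mid Z$ if the CG $G$ has no $Z$-open route between $X$ and $Y$. This is the criterion of Levitz et al. (2001) in the form used by Peña (2012). For DAGs, it is d-separation. Note that the two end nodes of a shortest $Z$-open route between them do not occur in its interior.

We write $X\perp_p Y\mid Z$ for conditional independence in a distribution $p$. The distribution is *Markovian* wrt $G$ if every separation in $G$ is an independence in $p$. It is *faithful* to $G$ if the converse holds too. Conditional independence is always symmetric, and it satisfies

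$$X\perp_p Y\cup W\mid Z\iff X\perp_p W\mid Z\ \text{ and }\ X\perp_p Y\mid Z\cup W.$$

The two forward implications are called decomposition and weak union, and the backward one is called contraction. Intersection, composition and singleton transitivity are defined in Table 1.

We borrow the following results.

* **F1.** Every CG has a faithful regular Gaussian distribution (Levitz et al., 2001, Theorem 6.1). Regular Gaussian distributions satisfy intersection, composition and singleton transitivity (Studený, 2005, Chapter 2).
* **F2.** A distribution $p$ satisfying intersection and composition is Markovian wrt a CG iff, for every node $A$,
$$A\perp_p co(A)\setminus A\setminus ne(A)\mid pa(A\cup ne(A))\cup ne(A)$$
and
$$A\perp_p V\setminus A\setminus de(A)\setminus pa(A)\mid pa(A)$$
(Peña, 2012, Lemma 1).
* **F3.** Let the nodes of a DAG be random vectors, listed in a topological order. If each is independent of its other predecessors given its parents, then each is independent of its other non-descendants given its parents (Lauritzen et al., 1990).

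## 3 The Characterization

The characterization consists of the properties in Table 1. The first three are standard. The last two need some definitions.

A *separator* of a pair of distinct nodes $\{A,B\}$ is a set $Z\subseteq V\setminus\{A,B\}$ such that $A\perp_p B\mid Z$. It is *minimal* if removing any one node from it gives a set that is not a separator. It is *maximal* if adding any one node gives a set that is not a separator. Note that both notions are local, since they only concern changes of a single node. A node $C\notin\{A,B\}$ is

* *inner* for $\{A,B\}$ if it belongs to some minimal separator of the pair, and
* *outer* for $\{A,B\}$ if it is missing from some maximal separator of the pair.

Given a nonempty set $S\subseteq V$, we draw *pointers* between its nodes by two rules.

* **Outer rule.** If $A,C\in S$ and $C$ is outer for $\{A,B\}$ for some $B\in V$, then $A\rightsquigarrow C$.
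* **Inner rule.** If $A,B,C\in S$ and $C$ is inner for $\{A,B\}$, then $C\rightsquigarrow A$ and $C\rightsquigarrow B$.

We call $S$ a *knot* if each of its nodes can be reached from each other one along the pointers drawn for $S$. We use all these terms for a CG too, with $\perp_G$ in place of $\perp_p$.

**Table 1: The properties P1-P5.**

| | Property |
|---|---|
| P1 | Intersection: $X\perp_p Y\mid Z\cup W$ and $X\perp_p W\mid Z\cup Y$ imply $X\perp_p Y\cup W\mid Z$. |
| P2 | Composition: $X\perp_p Y\mid Z$ and $X\perp_p W\mid Z$ imply $X\perp_p Y\cup W\mid Z$. |
| P3 | Singleton transitivity: $A\perp_p B\mid Z$ and $A\perp_p B\mid Z\cup C$ imply $A\perp_p C\mid Z$ or $C\perp_p B\mid Z$. |
| P4 | No knot contains a pair together with a node that is outer for that pair. |
| P5 | Every knot consists of a single node. |

We prove below that P1-P4 characterize faithfulness to a CG, and that P1-P3 and P5 characterize faithfulness to a DAG. This does not contradict Li (2008), because maximality refers to the whole of $V$.

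As an example, let $p$ be faithful to the CG with edges $A\to B$, $B-C$ and $B-D$. Then $B$ is outer for $\{A,C\}$ and $\{A,D\}$. The only separator of $\{C,D\}$ is $\{A,B\}$, so $A$ and $B$ are inner for that pair. The only knot with several nodes is $\{B,C,D\}$. Hence, P4 holds and P5 fails.

The example also shows why the conditions of Sadeghi (2017) do not extend to AMP CGs. The node $B$ cannot be dropped from $C\perp_p D\mid\{A,B\}$, so downward stability requires it to precede one of $A$, $C$ and $D$ in the preorder. However, $B$ cannot be added to $A\perp_p C\mid\emptyset$ or to $A\perp_p D\mid\emptyset$, so upward stability forbids this.

Some of our ingredients have appeared before. Minimal separators are studied by Tian et al. (1998) for DAGs and by Javidian et al. (2020) for AMP CGs. Claassen and Heskes (2011) infer ancestral relations from nodes that create or destroy an independence. Shortening an open route by singleton transitivity, as in Lemma 7, is a technique of Sadeghi (2017). Lemma 8 treats a triplex as two weak order constraints and keeps only the ties that are forced, as Peña (2012) does with blocked edge ends. The elimination of sink components in that lemma follows Dor and Tarsi (1992) and Bodirsky and Kára (2010).

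## 4 Correctness of the Characterization

The proof passes through rankings. Given a ranking $r$, we say that a node $C\notin\{A,B\}$ *follows* $\{A,B\}$ if $r(C)\ge r(A)$, $r(C)\ge r(B)$, and the three ranks are not all equal. Let $Z_r(A,B)$ be the set of nodes outside $\{A,B\}$ that do not follow the pair. Writing $X_{<m}$ for the nodes of $X$ with rank below $m$, we have

$$Z_r(A,B)=\begin{cases}V_{<r(B)}\setminus A&\text{if } r(A)<r(B),\\ V_{<r(B)+1}\setminus\{A,B\}&\text{if } r(A)=r(B).\end{cases}$$

We say that $r$ is *compatible* with $p$ if, for every pair, all the outer nodes follow the pair and no inner node does. In other words, $Z_r(A,B)$ includes every minimal separator of $\{A,B\}$ and is included in every maximal one.

We show first that faithfulness yields a compatible ranking.

**Lemma 1.** *Let $r$ be consistent with a CG, let $\rho$ be a $Z$-open route from $A$ to $B$, and let $m$ be the largest rank in $\rho$. If $r(A)<m$, then the first node of rank $m$ in $\rho$ is entered by a directed edge pointing to it, and it either ends $\rho$ or belongs to $Z$. In particular, no rank in $\rho$ exceeds the largest rank in $Z\cup\{A,B\}$.*

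*Proof.* The previous node in $\rho$ has a smaller rank, so the edge from it is directed forward. The next node, if there is one, does not have a larger rank, so the edge to it is not directed forward. In that case the occurrence is a triplex node, and thus it is in $Z$. ∎

**Lemma 2.** *If $Z$ is a maximal separator of $\{A,B\}$ in a CG, then $Z\cup\{A,B\}$ contains the ancestors of all its nodes.*

*Proof.* Suppose that a node $C$ outside $Z\cup\{A,B\}$ has a directed path into this set, and stop the path at its first node $D$ in the set. By maximality, there is a $(Z\cup C)$-open route $\rho$ from $A$ to $B$. It contains $C$, since it is not $Z$-open.

* **Case 1.** Suppose that $D\in Z$. Replace every occurrence of $C$ in $\rho$ with the round trip $C\to\cdots\to D\leftarrow\cdots\leftarrow C$.
* **Case 2.** Suppose that $D\in\{A,B\}$, say $D=B$. Follow $\rho$ up to the first occurrence of $C$, and then follow the directed path.

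Both cases give a $Z$-open route between $A$ and $B$, which is impossible. ∎

**Lemma 3.** *If $p$ is faithful to a CG $G$, then every ranking $r$ that is consistent with $G$ is compatible with $p$.*

*Proof.* We start with the inner nodes. Suppose that a minimal separator $Z$ of $\{A,B\}$ contains a node that follows the pair. Let $C$ be a node of largest rank in $Z$, and let $m=r(C)$. After exchanging $A$ and $B$ if needed, $r(A)<m$ and $r(B)\le m$.

By minimality, there is a $(Z\setminus C)$-open route from $A$ to $B$. It contains $C$, since it is not $Z$-open. By Lemma 1, its largest rank is $m$. Let $\alpha$ be its initial part, up to the first node $D$ of rank $m$. This node comes no later than $C$, so it does not end the route. By Lemma 1, $D\in Z$ and $\alpha$ ends with a directed edge into $D$.

By minimality again, there is a $(Z\setminus D)$-open route from $A$ to $B$. It contains $D$, and it has no rank above $m$. Let $\beta$ be its part from the last occurrence of $D$ to $B$. The first edge of $\beta$ is not directed out of $D$. Therefore, $D$ is a triplex node in the concatenation of $\alpha$ and $\beta$. Since $C$ is not in the interior of $\alpha$ and $D$ is not in the interior of $\beta$, the concatenation is $Z$-open. This is a contradiction.

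We turn to the outer nodes. Let $Z$ be a maximal separator of $\{A,B\}$, let $R=Z\cup\{A,B\}$, and let $C$ be a node of smallest rank outside $R$. It suffices to show that $C$ follows $\{A,B\}$. Every ancestor of a node in $R\cup C$ is in $R$, by Lemma 2 and the choice of $C$. Let $\rho$ be a shortest $(Z\cup C)$-open route from $A$ to $B$. It contains $C$ as a triplex node.

We claim that no edge of $\rho$ is directed out of an interior node $D$. Otherwise, move from $D$ along $\rho$ in the direction of that edge, for as long as the edges point forward. We stop at an end of $\rho$ or at a triplex node, and hence in $R\cup C$. Then $D\in R$, and thus $D\in Z$. However, this occurrence of $D$ is not a triplex node, which contradicts that $\rho$ is open.

Consequently, all the interior nodes of $\rho$ have rank $r(C)$, and $r(C)\ge r(A),r(B)$. As $C$ is a triplex node, $\rho$ has a directed edge, which must leave $A$ or $B$. So the three ranks are not all equal. ∎

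The next four lemmas prove the converse. In all of them, $p$ satisfies P1-P3 and $r$ is compatible with $p$.

**Lemma 4.** *Let $r(A)<m$ and $r(B)\le m$. If $A\perp_p B\mid Z$, then $A\perp_p B\mid Z_{<m}$.*

*Proof.* Fix $m$. We use induction on $|Z|$, for all such pairs at once. Every node outside the pair with rank at least $m$ follows the pair. Thus, if $Z$ is minimal, then $Z=Z_{<m}$ by compatibility. This covers $Z=\emptyset$.

Otherwise, $W=Z\setminus C$ is a separator for some $C\in Z$, and $A\perp_p B\mid W_{<m}$ by induction. If $r(C)\ge m$, then we are done. So let $r(C)<m$. By P3, $A\perp_p C\mid W$ or $C\perp_p B\mid W$. The induction hypothesis applies to both pairs, and so $A\perp_p C\mid W_{<m}$ or $C\perp_p B\mid W_{<m}$. Combining either statement with $A\perp_p B\mid W_{<m}$ by composition, and then applying weak union, gives $A\perp_p B\mid W_{<m}\cup C$. ∎

**Lemma 5.** *For every separator $Z$ of $\{A,B\}$, there is a sequence of separators of $\{A,B\}$ that starts with $Z$, ends with $Z_r(A,B)$, and in which consecutive sets differ in at most one node.*

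*Proof.* Remove nodes from $Z$ one at a time, always keeping a separator, until a minimal separator $Z_0$ is reached. Then add nodes in the same way, obtaining separators $Z_0\subset\cdots\subset Z_l$ with $Z_l$ maximal. By compatibility, $Z_0\subseteq Z_r(A,B)\subseteq Z_l$.

Each set $Z_i\cap Z_r(A,B)$ is a separator. To see this, name the nodes so that $r(A)\le r(B)$, and apply Lemma 4 with $m=r(B)$ if the ranks differ and $m=r(B)+1$ if they are equal. These sets lead from $Z_0$ to $Z_r(A,B)$. Append them to the sequence from $Z$ to $Z_0$. ∎

Let $G_r$ be the graph in which two nodes are adjacent iff they have no separator in $p$. An edge is undirected if its ends have the same rank, and it points to the end of larger rank otherwise. Then $r$ is consistent with $G_r$. Hence, $G_r$ is a CG, and it is a DAG if $r$ is injective.

**Lemma 6.** *The distribution $p$ is Markovian wrt $G_r$.*

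*Proof.* By Lemma 5, $A\perp_p B\mid Z_r(A,B)$ whenever $A$ and $B$ are not adjacent. Fix a node $A$, and let $T=co(A)$. Let $K$ be the set of nodes of rank $r(A)$, and let $P=V_{<r(A)}$. Repeated use of intersection on the statements above gives

$$A\perp_p P\setminus pa(A)\mid pa(A),\tag{1}$$

$$A\perp_p K\setminus A\setminus ne(A)\mid P\cup ne(A),\tag{2}$$

$$T\perp_p K\setminus T\mid P.\tag{3}$$

Since (1) holds for every node of $K$, weak union and composition give

$$X\perp_p P\setminus pa(X)\mid pa(X)\quad\text{for all }X\subseteq K.\tag{4}$$

Take $X=A\cup ne(A)$. Weak union on (4) gives $A\perp_p P\setminus pa(X)\mid pa(X)\cup ne(A)$. Contraction with (2), followed by decomposition, gives the first condition in F2.

Now take $X=T$. Contraction on (3) and (4) gives

$$T\perp_p (P\cup K)\setminus T\setminus pa(T)\mid pa(T).\tag{5}$$

Consider the DAG whose nodes are the components of $G_r$, where the parents of $T$ are the components that meet $pa(T)$. Let $\Pi\subseteq P$ be the union of these parents, and list the components by increasing rank. By weak union and decomposition on (5), which holds for every component, the premise of F3 is satisfied. It follows that $A\perp_p V\setminus A\setminus de(A)\setminus\Pi\mid\Pi$. Moreover, $A\perp_p\Pi\setminus pa(A)\mid pa(A)$ by (1). Contraction gives the second condition in F2. ∎

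**Lemma 7.** *The distribution $p$ is faithful to $G_r$.*

*Proof.* Suppose that it is not. By Lemma 6 and decomposition, there are $A$, $B$ and $Z$ such that $A\perp_p B\mid Z$ although $G_r$ has a $Z$-open route $\rho$ from $A$ to $B$. Choose $A$, $B$, $Z$ and $\rho$ so that $\rho$ is as short as possible, and let $r(A)\le r(B)$. Note that $A$ and $B$ are not adjacent.

We first check that $Z_r(A,B)$ separates $A$ and $B$ in $G_r$. Otherwise, take a shortest $Z_r(A,B)$-open route from $A$ to $B$. It has an interior node and, by Lemma 1, it has no rank above $r(B)$.

* **Case 1.** Suppose that $r(A)<r(B)$. By Lemma 1, all the interior nodes have rank below $r(B)$, so they are in $Z_r(A,B)$. However, the last of them has a directed edge into $B$, and thus it is not a triplex node. This is a contradiction.
* **Case 2.** Suppose that $r(A)=r(B)$. All the interior nodes are in $Z_r(A,B)$, so they are triplex nodes. Then the route has a directed edge, and this edge can only leave $A$ or $B$. Its other end has rank above $r(B)$, which is a contradiction.

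Therefore, $\rho$ is open given the first set of the sequence in Lemma 5 but not given the last. So the sequence has two consecutive sets, $W$ and $W\cup C$ in some order, such that $\rho$ is open given exactly one of them. In particular, $C$ occurs in the interior of $\rho$. Both sets are separators in $p$, and so $A\perp_p C\mid W$ or $C\perp_p B\mid W$ by P3.

However, the part of $\rho$ from $A$ to the first occurrence of $C$ is $W$-open, and so is the part from the last occurrence of $C$ to $B$. Both are shorter than $\rho$, which contradicts its choice. ∎

It remains to eliminate the ranking.

**Lemma 8.** *A distribution has a compatible ranking iff it satisfies P4. It has an injective compatible ranking iff it satisfies P5.*

*Proof.* Let $r$ be compatible, and let $S$ be a knot. We claim that no pointer leaves the set of nodes of largest rank in $S$. For the outer rule, this holds because an outer node follows its pair. For the inner rule, let $C$ have the largest rank in $S$ and be inner for $\{A,B\}\subseteq S$. Since $C$ does not follow the pair, the three ranks are equal. This proves the claim, and so $r$ is constant on $S$. Then P4 holds, and P5 holds if $r$ is injective.

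Conversely, assume P4. Start with $S=V$, and repeat the following round until $S$ is empty. Draw the pointers for $S$, choose a strongly connected component $T$ that no pointer leaves, give its nodes the rank $|S|$, and remove them from $S$.

Each such $T$ is a knot. Indeed, the outer rule between two nodes of $T$ does not depend on $S$. Moreover, if the inner rule applies to a node of $T$, then both nodes of the pair are in $T$, since no pointer leaves $T$.

Let $C$ be inner or outer for $\{A,B\}$, and consider the first round in which $T$ meets $\{A,B,C\}$.

* **Case 1.** Suppose that $C$ is inner. If $C\in T$, then $A,B\in T$ and the three ranks are equal. If $C\notin T$, then $r(C)<\max(r(A),r(B))$. So $C$ does not follow the pair.
* **Case 2.** Suppose that $C$ is outer. Both $A$ and $B$ point to $C$, and so $C\in T$. By P4, one of $A$ and $B$ is not in $T$. So $C$ follows the pair.

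Hence, the ranking is compatible. Finally, P5 implies P4, and under P5 each round removes a single node. ∎

**Theorem 1.** *A probability distribution is faithful to some AMP CG iff it satisfies P1-P4. It is faithful to some DAG iff it satisfies P1-P3 and P5.*

*Proof.* P1-P3 are necessary by F1. P4 and, for DAGs, P5 are necessary by Lemmas 3 and 8. The properties are sufficient by Lemmas 8 and 7. ∎

## 5 Length of the Axioms

In this section, a *statement* is an expression $X\perp Y\mid Z$ with $X$ and $Y$ nonempty. An *axiom of length $k$* is a disjunction of $k$ statements or negated statements over $V$. For instance, each instance of P3 is an axiom of length four. Let $L_{\mathrm{CG}}(n)$ be the smallest $k$ such that some set of axioms of length at most $k$ is satisfied by exactly the distributions that are faithful to a CG. Define $L_{\mathrm{DAG}}(n)$ likewise. The axioms may depend on $V$ in any way, and their number is not restricted.

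A *fact* of $p$ is a statement or negated statement that is true in $p$. A *refutation* of $p$ for a class of graphs is a set of facts of $p$ such that no graph in the class agrees with all of them. Refutations are certificates in the sense of Hellerstein et al. (1996). The negation of a refutation is an axiom that holds in every graph of the class and fails in $p$. Conversely, the axioms of any characterization hold in every graph of the class by F1, so one that fails in $p$ gives a refutation. Therefore, the two quantities above are the worst-case sizes of a smallest refutation of an unfaithful distribution.

The *witness* of a minimal separator $Z$ of $\{A,B\}$ consists of $A\perp B\mid Z$ and the dependences obtained by removing one node from $Z$. The witness of a maximal separator is defined in the same way, by adding one node. A witness has at most $n-1$ facts. In any graph that agrees with it, $Z$ is a minimal or maximal separator as well.

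**Lemma 9.** *If $p$ is not faithful to any CG, then it has a refutation for CGs with fewer than $2n^2$ facts.*

*Proof.* A violation of P1, P2 or P3 requires $n\ge3$, and it gives a refutation with at most four facts. Otherwise, by Theorem 1, some knot $S$ violates P4. Fix a node of $S$, and choose a spanning tree of pointers directed away from it and another directed towards it. Take a witness for each of these at most $2n-2$ pointers, and one for the outer node that violates P4. This makes at most $(2n-1)(n-1)$ facts. Any CG that agrees with them violates P4, which is impossible by F1 and Theorem 1. ∎

For DAGs, at most two complete witnesses are needed.

**Lemma 10.** *If $p$ is not faithful to any DAG, then it has a refutation for DAGs with fewer than $3n$ facts.*

*Proof.* As in Lemma 9, we may assume P1-P3. Then P5 fails by Theorem 1. Start with $S=V$. As long as some node of $S$ has no outgoing pointer among those drawn for $S$, remove that node. No node of a knot with several nodes is ever removed. So we end with a nonempty set $S$ in which every node has an outgoing pointer. Moreover, every minimal separator of a pair in $S$ is included in $S$, because its nodes pointed to that pair at all times.

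Call $Z\cup\{A,B\}$ a *hull* of $\{A,B\}$ if $Z$ is a maximal separator of the pair. Among the hulls of all pairs, let $R$ be one of largest size that does not include $S$. If there is none, let $R=\emptyset$, with an empty witness. Note that $S\setminus R\neq\emptyset$.

Put the witness of $R$ in the refutation, and let $G$ be any DAG that agrees with it. By Lemma 2, $G$ has an injective consistent ranking $r$ that places $R$ before $V\setminus R$. We now add facts, which do not depend on $G$, that $G$ must contradict.

* **Case 1.** Suppose that some $A\in S\setminus R$ has an outgoing pointer by the outer rule. Then some pair $\{A,B\}$ has a hull $R'$ that does not include $S$. Add its witness. Since $|R'|\le|R|$ and $A\in R'\setminus R$, there is a node $D\in R\setminus R'$. If $G$ agrees with the new witness, then $D$ is outer for $\{A,B\}$ in $G$. So $r(D)\ge r(A)$ by F1 and Lemma 3. This contradicts the choice of $r$. We have used at most $2n-2$ facts.

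* **Case 2.** Suppose that Case 1 does not apply. Then every $C\in S\setminus R$ belongs to a minimal separator $Z_C$ of some pair $\{A_C,B_C\}\subseteq S$, and we know that $Z_C\subseteq S$. For each such $C$, add the facts
$$A_C\perp B_C\mid Z_C\qquad\text{and}\qquad A_C\not\perp B_C\mid Z_C\setminus C.$$
Now let $C$ be the node of largest rank in $S$, which is in $S\setminus R$. By Lemma 1, no $(Z_C\setminus C)$-open route between $A_C$ and $B_C$ contains $C$. So every such route is $Z_C$-open, and $G$ contradicts one of the two facts for $C$. We have used at most $(n-1)+2n$ facts. ∎

The next lemma shows that linearly many facts may be needed. Like Li (2008), we use a marginal of a DAG. We pad it with many nodes, any of which could stand in for a hidden node.

**Lemma 11.** *For every $n\ge6$, there is a regular Gaussian distribution $p$ over $n$ nodes that is not faithful to any CG, although every set of at most $n-6$ facts of $p$ holds in some DAG over these nodes.*

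*Proof.* Let $G_0$ be the DAG with edges

$$A\to C\leftarrow H_1\to B\leftarrow H_2\to D\qquad\text{and}\qquad C\to D.$$

To *pad* $G_0$ means to add new nodes one by one, each as a child of all the nodes present. Consider any padded graph. A statement that mentions no padding node has the same truth value as in $G_0$, by Lemma 1. A statement $X\perp Y\mid Z$ that mentions a padding node is false. Indeed, if $X\cup Y$ contains a padding node, then there is an edge between $X$ and $Y$. Otherwise, $Z$ contains a common child of the nodes in $X\cup Y$.

Pad $G_0$ with a set $U$ of $n-4$ nodes, and take a faithful regular Gaussian distribution by F1. Let $p$ be its marginal over $V=\{A,B,C,D\}\cup U$.

In $p$, the empty set is a maximal separator of $\{A,B\}$, and $\{C\}$ is both a minimal and a maximal separator of $\{A,D\}$. So we have the pointers $A\rightsquigarrow B\rightsquigarrow C\rightsquigarrow A$ and $C\rightsquigarrow D\rightsquigarrow B$. Then $\{A,B,C,D\}$ is a knot, and $C$ is outer for $\{A,B\}$. By Theorem 1, $p$ is not faithful to any CG.

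Now consider at most $n-6$ facts of $p$. For each fact that mentions nodes of $U$, mark one of those nodes. At least two nodes of $U$ remain unmarked. Let two unmarked nodes take the places of $H_1$ and $H_2$ in $G_0$, and pad this graph with the rest of $U$. The result is a DAG over $V$. It agrees with the facts that mention no node of $U$, since these are decided by $G_0$. Each remaining fact is a dependence that mentions a marked node. That node is still a padding node, so the DAG agrees with this fact too. ∎

**Theorem 2.** *For every $n\ge6$,*

$$n-5\le L_{\mathrm{DAG}}(n)<3n\qquad\text{and}\qquad n-5\le L_{\mathrm{CG}}(n)<2n^2.$$

*Proof.* Lemmas 9 and 10 give the upper bounds. Lemma 11 gives both lower bounds, because every DAG is a CG. ∎

## 6 Discussion

We have expressed faithfulness to an AMP CG or a DAG in terms of the distribution alone. Since regular Gaussian distributions satisfy P1-P3, their faithfulness depends only on their knots. This has a computational consequence. By its definition, faithfulness asks for some graph that agrees with all the statements, which only places the problem in $\Sigma_2^p$. Theorem 1 removes the first quantifier.

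**Theorem 3.** *Given a positive definite rational covariance matrix, it is coNP-complete to decide whether the corresponding Gaussian distribution is faithful to some AMP CG. The same holds for DAGs.*

*Proof.* By Theorem 1, a negative answer is certified by a knot that violates P4 or P5, together with witnesses as in Lemma 9. Each fact in a witness is checked by computing one determinant. So both problems are in coNP.

For hardness, we use the NP-complete problem subset sum (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_k,t$ with $k\ge2$, it asks whether $\sum_{i\in J}a_i=t$ for some $J$. Let $s=t+\sum_i a_i$. Let $X_1,\dots,X_k$ be independent standard Gaussian variables, and let

$$A=\sum_i a_iX_i+E,\qquad B=\sum_i X_i+F.$$

Here, $(E,F)$ is Gaussian and independent of the $X_i$, with variances $s^2$ and covariance $-t$. Let $p$ be the distribution of $(X_1,\dots,X_k,A,B)$, which is regular.

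Condition on the variables $X_i$ with $i\notin J$. Then the variances of $A$ and $B$ and their covariance are, respectively,

$$u=s^2+\sum_{i\in J}a_i^2,\qquad v=s^2+|J|,\qquad w=\sum_{i\in J}a_i-t.$$

For distinct $i,j\in J$, the remaining conditional covariances are as follows.

| Pair | Also given | Covariance |
|---|---|---|
| $X_i,A$ | nothing | $a_i$ |
| $X_i,A$ | $B$ | $a_i-w/v$ |
| $X_i,B$ | nothing | $1$ |
| $X_i,B$ | $A$ | $1-a_iw/u$ |
| $X_i,X_j$ | nothing | $0$ |
| $X_i,X_j$ | $A$ | $-a_ia_j/u$ |
| $X_i,X_j$ | $B$ | $-1/v$ |
| $X_i,X_j$ | $A,B$ | $-(a_ia_jv-(a_i+a_j)w+u)/(uv-w^2)$ |

Since $|w|<s$, $\sum_i a_i<s$ and $u,v\ge s^2$, only the fifth row vanishes.

* **Case 1.** Suppose that no subset sums to $t$. Then $w\ne0$ for every $J$. So the independences between single nodes are exactly the separations of the DAG with edges $A\to B$, $X_i\to A$ and $X_i\to B$ for all $i$. By composition and decomposition, $p$ is faithful to this DAG.
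* **Case 2.** Suppose that $J$ sums to $t$, and let $i\in J$. The variables $X_l$ with $l\notin J$ form a separator of $\{A,B\}$, which is maximal because all the $a_l$ are positive. So $X_i$ is outer for $\{A,B\}$. By the table, $A$ and $B$ are outer for $\{X_i,X_j\}$ for any $j\ne i$. Then $\{A,B,X_i\}$ is a knot that violates P4, and $p$ is not faithful to any CG. ∎

All our results concern exact independences. Theorem 2 says that an unfaithful distribution always has a short refutation. Theorem 3 shows that finding one is hard in general, and neither theorem says how many samples are needed to confirm one.

Finally, Theorem 2 determines $L_{\mathrm{DAG}}(n)$ up to a constant factor, but it leaves a gap for AMP CGs. The proof of Lemma 10 ranks a hull before all the other nodes. This may be impossible in a CG, because an undirected edge can leave the hull. We do not know whether $L_{\mathrm{CG}}(n)$ is linear.

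## References

Andersson, S. A., Madigan, D. and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scandinavian Journal of Statistics*, 28:33-85.

Bodirsky, M. and Kára, J. (2010). A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Transactions on Computational Logic*, 11(3).

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of UAI*.

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Geiger, D. (1987). The non-axiomatizability of dependencies in directed acyclic graphs. Technical Report R-83, UCLA.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. and Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM*, 43:840-862.

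Javidian, M. A., Valtorta, M. and Jamshidi, P. (2020). AMP chain graphs: Minimal separators and structure learning algorithms. *Journal of Artificial Intelligence Research*, 69.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491-505.

Levitz, M., Perlman, M. D. and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *The Annals of Statistics*, 29:1751-1784.

Li, S. (2008). Causal models have no complete axiomatic characterization. arXiv preprint.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pearl, J. and Paz, A. (1987). Graphoids: A graph-based logic for reasoning about relevance relations. In *Advances in Artificial Intelligence II*. North-Holland.

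Peña, J. M. (2012). Learning AMP chain graphs under faithfulness. In *Proceedings of PGM*. arXiv:1204.5357.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, 18. arXiv:1701.08366.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, UCLA.

Verma, T. and Pearl, J. (1992). An algorithm for deciding if a set of observed independencies has a causal explanation. In *Proceedings of UAI*.
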